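# Power iteration and inverse power iteration for Gaussian nonsymmetric eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Summary**

The convergence theory of the complementarity power iteration method (CPIM) and its inverse version (ICPIM) relies on symmetry of the matrix. We analyze both methods for nonsymmetric Gaussian matrices of order $n$, with any fixed correlation $\tau\in(-1,1)$ between transposed entries and any starting vector in the cone chosen independently of the matrix. For shifts in explicit ranges, with overwhelming probability, the residual at step $k\le n^{1/40}$ is $O(k^{-1/4})$ on every self-dual cone and $O(k^{-1/2})$ on the Pareto cone. On second-order and semidefinite cones it decays geometrically, down to a negative power of $n$. The constants do not depend on $n$. For $\tau\le0$, the ICPIM needs only a shift that makes its subproblems uniformly strongly monotone. The CPIM bound needs a shift above an explicit threshold. For nonnegative shifts below that threshold, on the Pareto cone and with entries of equal variance, all fixed points are uniformly repelling with probability tending to one.

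**KEYWORDS**

eigenvalue complementarity problem, elliptic random matrix, inverse power iteration method, merit function, power iteration method

## 1 | INTRODUCTION

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. The eigenvalue complementarity problem (EiCP) for a real matrix $A$ asks for a scalar $\lambda$ and a vector $x\ne0$ with

$$x\in K,\qquad \lambda x-Ax\in K^*,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

Its solutions describe exponential modes of complementarity systems [1] and instabilities of frictional contact [2]. For symmetric $A$, they are the stationary points of the Rayleigh quotient on $K$ [3]. Without symmetry this description is lost, and one turns to global optimization [4] or to locally convergent Newton methods [5].

Pinto da Costa and Seeger [6] studied the CPIM and showed that its limit, when it exists, solves (1). Abdi and Shakeri [7] introduced the ICPIM. For symmetric definite matrices, they proved that both methods increase the Rayleigh quotient and accumulate only at solutions. Their experiments go beyond this theory: on their nonsymmetric test matrix, the ICPIM succeeded in every run and the CPIM in none. Why should either method work without symmetry, and what separates the two?

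We answer these questions for the *Gaussian elliptic ensemble*. The pairs $(A_{ij},A_{ji})$, $i<j$, and the diagonal entries are independent centered Gaussians with

$$\mathbb E A_{ij}^2=\frac1n,\qquad \mathbb E A_{ij}A_{ji}=\frac\tau n\quad(i\ne j),\qquad \mathbb EA_{ii}^2=\frac\kappa n. \tag{2}$$

Here $-1<\tau<1$ and $\kappa\ge1+\tau$ are fixed. The value $\tau=0$ gives independent entries, and $\tau<0$ gives a dominant skew-symmetric part. Let $ns^2$ be the statistical dimension of $K$ [8], so that $s=1/\sqrt2$ for self-dual cones, and put

$$\lambda_*=(1+\tau)s,\qquad \beta_c=\max\Big\{0,\frac{-4\tau s}{1+\tau}\Big\},\qquad \sigma_c=\max\Big\{\sqrt{2(1+\tau)},\ \frac{6\tau}{1-\tau}\Big\}. \tag{3}$$

Consider the CPIM applied to $A+\beta I$ with $\beta>\beta_c$, and the ICPIM applied to $A-\sigma I$ with $\sigma>\sigma_c$. Theorems 1 and 3 assume a nondegeneracy condition on $K$, which every self-dual cone satisfies. They show that for large $n$, from any fixed start and with overwhelming probability, both methods reach a prescribed residual in a number of steps independent of $n$. The eigenvalue they approximate is $\lambda_*$. Theorem 2 shows that, on the Pareto cone with $\kappa=1$, all fixed points of the CPIM are uniformly repelling when $0\le\beta<\beta_c$. Theorem 4 identifies $\lambda_*$ as the growth rate of the associated complementarity system over times of order $\log n$.

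Theorems 1 and 3 bound the residual for $n^{1/40}$ steps, an exponent we have not optimized. They do not assert convergence as $k\to\infty$ at fixed $n$. For the CPIM, Theorem 2 shows that this stronger statement is false.

The main idea is the following. An algorithm that multiplies by $A$, but never by $A^T$, sees $A$ as $S+\tau S^T$, where $S$ is almost an isometry. On the vectors $x\in K$ that it generates, up to a small error,

$$\|Sx+w\|\ \ge\ s\|x\|\ \ge\ \|S^Tx\|\qquad\text{for all }w\in K^*. \tag{4}$$

This inequality replaces symmetry. It is a conic analog of hyponormality, and our first monotonicity argument is modeled on the inequality $\|Tx\|^2\le\|T^2x\|\|x\|$ for hyponormal operators [9].

The closest probabilistic work is as follows. Yi and Neykov [10] analyze cone-projected power iteration for positive semidefinite matrices. Approximate message passing solves nonnegative principal component analysis [11] and linear complementarity problems with elliptic matrices [12]. It uses a correction term tailored to the ensemble, which the CPIM and the ICPIM do not have. We borrow from that literature the conditioning technique of Bolthausen [13], and our auxiliary map $T$ is a message passing step. Its correlation function is familiar from neural networks [14, 15]. Related threshold-linear dynamics have been studied by nonrigorous mean-field methods [16], and the unconstrained linear flow is treated in [17]. We know of no earlier iteration bound for the CPIM or the ICPIM on nonsymmetric matrices of this generality.

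Section 2 develops (4). Sections 3 and 4 treat the two methods. Section 5 relates the results to the experiments in [7], Section 6 treats complementarity systems, and Section 7 concludes.

## 2 | PRELIMINARIES

### 2.1 | Residuals and cones

Let $P$ be the projection onto $K$. By Moreau's theorem, $Q(h):=Ph-h$ equals $P_{K^*}(-h)$ and is orthogonal to $Ph$. For a unit vector $x\in K$ we use the natural residual

$$\operatorname{res}(x)=\|x-P(x+Ax-\lambda_*x)\|.$$

It vanishes exactly when $(\lambda_*,x)$ solves (1). It also controls the backward error. If $z=P(x+Ax-\lambda_*x)\ne0$, then $(\lambda_*,z)$ solves (1) for the matrix $A+((\lambda_*-1)I-A)(z-x)z^T/\|z\|^2$.

For $w\in K^*$ and $y=P(x-w)$, we have $\|x-y\|^2\le\langle w,x-y\rangle\le\langle w,x\rangle$. Hence

$$\operatorname{res}(x)\le\|\lambda_*x-Ax-w\|+\langle w,x\rangle^{1/2}. \tag{5}$$

Let $g,g'$ be independent $N(0,I/n)$ vectors and let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$. Define

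$$s^2=\mathbb E\|Pg\|^2,\qquad \psi(\rho)=\mathbb E\langle Pg,Pg_\rho\rangle-s^2\rho.$$

For $\gamma>0$ and $p\in\{1,2,3\}$, we say that $K$ has *type* $(\gamma,p)$ if

$$\psi(\rho)\ge\gamma(1-\rho)^{(p+1)/2}\qquad(-1\le\rho\le1).$$

In that case $\gamma\le\psi(0)\le s^2\le1$.

**Lemma 1.**

*(a) Every closed convex cone with $\mathbb EPg\neq0$ has type $(\|\mathbb EPg\|^2/2,\,3)$.*

*(b) Every self-dual cone has $s^2=1/2$ and type $(1/16,\,3)$.*

*(c) There is an absolute constant $\gamma>0$ such that the Pareto cone has type $(\gamma,2)$, while products of second-order cones of dimension at least three, and semidefinite cones of order at least two, have type $(\gamma,1)$.*

*Proof.* (a) The Hermite expansion of $P$ gives $\mathbb E\langle Pg,Pg_\rho\rangle=\sum_j\alpha_j\rho^j$, with $\alpha_j\ge0$, $\sum_j\alpha_j=s^2$ and $\alpha_0=\|\mathbb EPg\|^2$. The Jacobian $J$ of $P$ at $g$ is symmetric with spectrum in $[0,1]$. Gaussian integration by parts gives $s^2=\mathbb E\operatorname{tr}J/n$ and $\sum_j j\alpha_j=\mathbb E\operatorname{tr}J^2/n$. Thus

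$$\chi:=s^2-\sum_jj\alpha_j=\frac1n\mathbb E\operatorname{tr}(J-J^2)\ge0,$$

and

$$\psi(\rho)=\chi(1-\rho)+\sum_{j\ge2}\alpha_j\big[(j-1)(1-\rho)-\rho(1-\rho^{j-1})\big].$$

The bracket is at least $(j-1)(1-\rho)^2$ for $\rho\ge0$, and at least $(j-1)(1-\rho)$ for $\rho<0$. Since $\chi+\sum_{j\ge2}(j-1)\alpha_j=\alpha_0$, we get $\psi(\rho)\ge\alpha_0(1-\rho)^2/2$.

(b) Here $g=Pg-P(-g)$ is an orthogonal decomposition, so $s^2=1/2$ and $\alpha_1=1/4$. Then $\chi\ge0$ gives $\sum_{j\ge2}\alpha_j\le1/8$, and hence $\alpha_0\ge1/8$.

(c) For the Pareto cone, $\psi(\cos\phi)=(\sin\phi-\phi\cos\phi)/(2\pi)$ [14]. This is at least a constant times $\phi^3$ on $[0,\pi]$.

For the other cones it suffices to bound $\chi$ below. For a second-order cone of dimension $d$, write $g=(g_1,\bar g)$. When $|g_1|<\|\bar g\|$, the matrix $J$ has the eigenvalue $(1+g_1/\|\bar g\|)/2$ with multiplicity $d-2$. So $\chi>0$ for each $d\ge3$, and $\chi\to1/4$. For a product, $\chi$ is a weighted average over the factors.

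For a semidefinite cone, $J$ has an eigenvalue $\mu_i/(\mu_i-\mu_j)$ for each pair $\mu_i>0>\mu_j$ of eigenvalues of $g$. So $\chi>0$ for each order at least two, and $\chi$ has a positive limit by the semicircle law. □

From now on, $A$ satisfies (2), $K$ has type $(\gamma,p)$, and $x_0\in K$ is a deterministic unit vector. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $\tau,\kappa,\gamma$ and the shift. In proofs, $n$ is large in terms of these parameters. We set

$$\varepsilon=n^{-1/20},\qquad N=n^{1/40},\qquad 
\eta_k=\begin{cases}e^{-ck}+n^{-1/40},&p=1,\\ k^{-1/2},&p=2,\\ k^{-1/4},&p=3.\end{cases}$$

*Overwhelming probability* means probability at least $1-Ce^{-c\sqrt n}$. By standard Gaussian matrix bounds [18], with overwhelming probability

$$\|A\|\le6,\qquad \lambda_{\max}\big((A+A^T)/2\big)\le\sqrt{2(1+\tau)}+\varepsilon. \tag{6}$$

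### 2.2 | What products with the matrix reveal

A *query rule* generates a sequence of vectors starting with $x_0$. Each vector is a measurable function of the earlier ones and of their products with $A$.

**Lemma 2.** *Fix a query rule that generates at most $\sqrt n/2$ vectors. With overwhelming probability there are a subspace $V$ containing these vectors and a linear map $S:V\to\mathbb R^n$, with adjoint $S^T:\mathbb R^n\to V$, such that for all unit $y,z\in V$,*

$$Ay=Sy+\tau S^Ty+O(\varepsilon),\qquad \|S\|\le1+O(\varepsilon), \tag{7}$$

$$S^TPSy=s^2y+O(\varepsilon),\qquad \langle PSy,PSz\rangle=s^2\langle y,z\rangle+\psi(\langle y,z\rangle)+O(\varepsilon), \tag{8}$$

$$S^Tx_0=O(\varepsilon),\qquad \langle x_0,PSy-PSz\rangle=O(\varepsilon). \tag{9}$$

*Moreover, the map $Ty=PSy/\|PSy\|$ satisfies*

$$\|Ty-Tz\|^2\le\|y-z\|^2-c\|y-z\|^{p+1}+O(\varepsilon), \tag{10}$$

*and some unit vector $x_*\in K\cap V$ has $Tx_*=x_*+O(\varepsilon)$.*

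*Proof.* The matrix $A$ is the sum of a matrix satisfying (2) with $\kappa=1+\tau$ and an independent diagonal matrix. The latter has norm at most $\varepsilon$ with overwhelming probability. After conditioning on it, we may assume $\kappa=1+\tau$. The law of $A$ is then invariant under orthogonal similarity.

We will extend the rule to $m=\lfloor\sqrt n\rfloor$ queries. Orthonormalize the queries as they arrive to obtain $q_1=x_0,q_2,\dots,q_m$. If a query lies in the span of the earlier $q_i$, choose any new unit direction measurably. Define $g_j$ by requiring $Aq_j-g_j\in\operatorname{span}(q_1,\dots,q_j)$ and

$$\langle q_i,Aq_j\rangle=\tau\langle q_j,Aq_i\rangle+\sqrt{1-\tau^2}\,\langle q_i,g_j\rangle\quad(i<j),\qquad \langle q_j,Aq_j\rangle=\sqrt{1+\tau}\,\langle q_j,g_j\rangle.$$

Given $Aq_1,\dots,Aq_{j-1}$, the vectors $q_1,\dots,q_j$ are fixed. By invariance we may take them to be coordinate vectors. Gaussian regression of column $j$ on the earlier columns then shows that $g_j$ is conditionally $N(0,I/n)$. Hence the $g_j$ are independent. Likewise, the numbers $Z_{ij}=\langle q_i,g_j\rangle$, $i\le j$, are independent $N(0,1/n)$. The triangular matrix $Z$ has norm $O(n^{-1/4})$ with overwhelming probability.

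Put $V=\operatorname{span}(q_1,\dots,q_m)$ and $Sq_j=g_j$. The map $A-S-\tau S^T$ sends $V$ into $V$. Its $(i,j)$ entry is

$$(\sqrt{1-\tau^2}-1)Z_{ij}\quad(i<j),\qquad(\sqrt{1+\tau}-1-\tau)Z_{jj}\quad(i=j),\qquad-\tau Z_{ji}\quad(i>j).$$

Also $S^Tx_0=\sum_jZ_{1j}q_j$. The matrix $G=[g_1\cdots g_m]$ has norm at most $1+O(n^{-1/4})$ with overwhelming probability. This proves (7) and the first part of (9).

Let $\varepsilon_0=n^{-1/5}$. For fixed unit $y,z\in\mathbb R^m$, the quantities $\|PGy\pm PGz\|$, $\|PGy\pm Gz\|$ and $\langle x_0,PGy\rangle$ are $2$-Lipschitz functions of $G$. By Gaussian concentration and polarization, the inner products

$$\langle PGy,PGz\rangle,\qquad\langle PGy,Gz\rangle,\qquad\langle x_0,PGy\rangle$$

are within $\varepsilon_0$ of their means, except with probability $Ce^{-cn^{3/5}}$. The means are $s^2\langle y,z\rangle+\psi(\langle y,z\rangle)$, $s^2\langle y,z\rangle$ and $\langle x_0,\mathbb EPg\rangle$. The sphere has an $\varepsilon_0$-net of size $e^{O(\sqrt n\log n)}$. A union bound gives (8) and the rest of (9), with $\varepsilon_0$ in place of $\varepsilon$. The type condition then gives (10), also with $\varepsilon_0$.

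Finally, include among the extra queries the vectors $z_0=x_0$ and $z_{j+1}=Tz_j$ for $j\le n^{1/5}$ (with $Tz_j=x_0$ if $PSz_j=0$). This is allowed because $Sz_j$ is known once $z_j$ has been queried. By (10), the distances $d_j=\|z_{j+1}-z_j\|$ satisfy $d_{j+1}^2\le d_j^2-cd_j^4+O(\varepsilon_0)$. Summing gives $d_j^4\lesssim n^{-1/5}$ for some $j$. Take $x_*=z_j$. □

### 2.3 | Consequences

We work on the event that (6) and Lemma 2 hold. For unit vectors $x\in K$ and $y\in V$,

$$\langle x,Sy\rangle\le\langle x,PSy\rangle=s\langle x,Ty\rangle+O(\varepsilon)\le s+O(\varepsilon). \tag{11}$$

If $a\in Sy+K^*$, then $\langle PSy,a-PSy\rangle=\langle PSy,a-Sy\rangle\ge0$. Therefore

$$\|a-PSy\|^2\le\|a\|^2-s^2+O(\varepsilon). \tag{12}$$

These are the precise forms of (4). We also use the following consequence of (10), valid for unit $y,z\in V$ and $\varepsilon\le\Delta\lesssim1$:

$$\|y-z\|\le\|Ty-Tz\|+O(\sqrt\Delta)\quad\Longrightarrow\quad\|y-z\|^2\lesssim\Delta^{1/p}. \tag{13}$$

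Indeed, $d=\|y-z\|$ satisfies $d^{p+1}\lesssim d\sqrt\Delta+\varepsilon$, and $2/(p+1)\ge1/p$.

Now let $x\in K\cap V$ be a unit vector, and let $w\in K^*$ with $\|w\|\lesssim1$. We attach to this pair the quantities

$$a=Sx+w,\qquad b=S^Tx,\qquad r=\langle x,Sx\rangle,\qquad \Delta=\|a\|^2-\|b\|^2+\langle w,x\rangle+C\varepsilon. \tag{14}$$

By (11) and (12), each of $\|a\|^2-s^2$, $s^2-\|b\|^2$ and $s-r$ is at least $-O(\varepsilon)$. We take $C$ large enough that

$$\big|\|a\|^2-s^2\big|+\big|s^2-\|b\|^2\big|+\langle w,x\rangle+\varepsilon\le\Delta.$$

The next lemma says that near equality in (4) forces $x$ to be an approximate eigenvector.

**Lemma 3.** *With the notation (14),*

$$\operatorname{res}(x)^2+\|a-sx\|^2+\|b-sx\|^2\lesssim|s-r|+\Delta\lesssim\Delta^{1/p}.$$

*Proof.* Expanding shows that $\|a-sx\|^2$ and $\|b-sx\|^2$ both equal $2s(s-r)+O(\Delta)$. Since $Ax+w=a+\tau b+O(\varepsilon)$, the first inequality follows from (5).

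Write $b=\|b\|y$ with a unit vector $y\in V$. Then $\langle x,Sy\rangle=\|b\|=s+O(\Delta)$, so (11) gives $\|x-Ty\|^2\lesssim\Delta$. By (12), $\|a-sTx\|^2\lesssim\Delta$. Consequently

$$s\|y-x\|\le\|b-sx\|+O(\Delta)\le\|a-sx\|+O(\sqrt\Delta)\le s\|Tx-Ty\|+O(\sqrt\Delta).$$

By (13), $\|y-x\|^2\lesssim\Delta^{1/p}$. The same bound follows for $\|b-sx\|^2$, and hence for $|s-r|$. □

**Lemma 4.** *Suppose that, for $1\le k\le N$,*

$$0\le\Phi_k\lesssim1,\qquad \Phi_{k+1}\le\Phi_k-c\Delta_k+O(\varepsilon),\qquad 0\le\Phi_{k+1}\lesssim\Delta_k^{1/p}.$$

*Then $\Phi_k\lesssim\eta_k^2$ for $1\le k\le N$.*

*Proof.* We have $\Phi_{k+1}+c\Phi_{k+1}^p\le\Phi_k+C\varepsilon$. Put $\theta=(2C\varepsilon/c)^{1/p}$, and note that $\theta\lesssim\eta_k^2$ for $k\le N$. If $\Phi_k>\theta$, backward induction gives $\Phi_{j+1}+\frac c2\Phi_{j+1}^p\le\Phi_j$ for all $j<k$. For $p=1$ this is geometric decay. For $p>1$ it gives $\Phi_{j+1}^{1-p}-\Phi_j^{1-p}\gtrsim1$, and we sum over $j$. □

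## 3 | POWER ITERATION METHOD

### 3.1 | CPIM algorithm

**Algorithm 1** (CPIM [6], with shift $\beta$). Starting from $x_0$, compute

$$v_k=P\big((A+\beta I)x_k\big),\qquad\lambda_{k+1}=\|v_k\|,\qquad x_{k+1}=v_k/\lambda_{k+1}.$$

We do not require $A+\beta I$ to be positive definite. We write $\Lambda=\beta+\lambda_*$.

### 3.2 | Global convergence estimate for the CPIM

**Theorem 1.** *Let $A$ satisfy (2), let $K$ have type $(\gamma,p)$, and fix a unit vector $x_0\in K$ and a shift $\beta>\beta_c$. With overwhelming probability, Algorithm 1 is well defined for $n^{1/40}$ steps and*

$$\operatorname{res}(x_k)\le C\eta_k\qquad(1\le k\le n^{1/40}).$$

*Proof.* Apply Lemma 2 to the iterates with $k\le N+2$, restarting from $x_0$ if some $v_k$ vanishes. Put $w_k=Q((A+\beta I)x_k)$, and let $a_k,b_k,r_k$ be the quantities (14) for the pair $(x_k,w_k)$. Then $w_k\perp v_k$ and

$$v_k=(A+\beta I)x_k+w_k=\beta x_k+a_k+\tau b_k+O(\varepsilon). \tag{15}$$

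If $v_k\neq0$, the inner product with $x_{k+1}$ gives

$$\lambda_{k+1}=\beta\langle x_k,x_{k+1}\rangle+\langle x_{k+1},Sx_k\rangle+\tau\langle x_k,Sx_{k+1}\rangle+O(\varepsilon). \tag{16}$$

**Case 1: $\tau\ge0$.** Let $\Delta_k$ be as in (14). For $k\ge1$, equation (16) gives

$$\lambda_k=\langle\beta x_k+b_k+\tau a_k,\,x_{k-1}\rangle-\tau\langle w_k,x_{k-1}\rangle+O(\varepsilon)\le\|\beta x_k+b_k+\tau a_k\|+O(\varepsilon).$$

Comparing with (15), we obtain

$$\lambda_{k+1}^2-\lambda_k^2\ge(1-\tau^2)\big(\|a_k\|^2-\|b_k\|^2\big)+2\beta(1-\tau)\langle w_k,x_k\rangle-O(\varepsilon)\ge c\Delta_k-O(\varepsilon). \tag{17}$$

By (9), (12) and (15), $\lambda_1^2\ge\beta^2+s^2-O(\varepsilon)$. Since $N\varepsilon\to0$, induction gives $\lambda_k\gtrsim1$. So the algorithm is well defined.

By (11) and (16), the merit function $\Phi_k=\Lambda-\lambda_k+C\varepsilon$ satisfies

$$\Phi_{k+1}\ge\tfrac\beta2\|x_{k+1}-x_k\|^2+\varepsilon.$$

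The inner product of (15) with $x_k$ gives $\lambda_{k+1}\ge\beta+(1+\tau)r_k-O(\varepsilon)$. Hence $\Phi_{k+1}\lesssim\Delta_k^{1/p}$ by Lemma 3. Now (17) and Lemma 4 give $\Phi_k\lesssim\eta_k^2$. Finally,

$$\lambda_*x_{k+1}-Ax_{k+1}-w_k=(\Lambda-\lambda_{k+1})x_{k+1}+(A+\beta I)(x_k-x_{k+1}),$$

so (5) yields $\operatorname{res}(x_{k+1})^2\lesssim\Phi_{k+1}$.

**Case 2: $\tau=-t^2$ with $0<t<1$.** Here the merit function is built from the overlap $m_k=\langle x_k,x_*\rangle$.

*Step 1: growth of the overlap.* By (8), $S^Tx_*=sx_*+O(\varepsilon)$. By (11), $\langle x_k,Sx_*\rangle\le sm_k+O(\varepsilon)$. Since $\tau<0$, it follows that

$$\langle v_k,x_*\rangle\ge\Lambda m_k+\langle w_k,x_*\rangle-O(\varepsilon),\qquad\langle w_k,x_*\rangle\ge0. \tag{18}$$

We claim that $m_1\gtrsim1$. Put $u=Q(Sx_0)$ and $\tilde w=Q(\beta x_0+Sx_0)$, so that $\tilde w=w_0+O(\varepsilon)$. Firm nonexpansiveness of $P_{K^*}$ and (9) give

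$$\|\tilde w-u\|^2\le\langle\tilde w-u,-\beta x_0\rangle\le\beta\langle u,x_0\rangle=\beta sm_0+O(\varepsilon).$$

In particular $m_0\ge-O(\varepsilon)$. By (8), $\langle u,x_*\rangle=\psi(m_0)/s+O(\varepsilon)$. Therefore

$$\langle w_0,x_*\rangle\ge\psi(m_0)/s-O\big(\sqrt{|m_0|+\varepsilon}\big).$$

By the type condition, at least one of $m_0$ and $\langle w_0,x_*\rangle$ exceeds a positive constant. The claim follows from (18) and $\lambda_1\lesssim1$.

*Step 2: an upper bound for $\lambda_{k+1}$.* Suppose $v_k\ne0$. Write $x=x_k$, $z=x_{k+1}$ and $\rho=\langle x,z\rangle$. Equation (16) factors as

$$\lambda_{k+1}-t(r_{k+1}-r_k)=\beta\rho+\langle z+tx,\,S(x-tz)\rangle+O(\varepsilon).$$

Let $\hat z\in K$ and $y\in V$ be the normalizations of $z+tx$ and $x-tz$. Put $\delta=s-\langle\hat z,Sy\rangle$, which is at least $-O(\varepsilon)$ by (11). The function

$$\ell(\rho)=\|z+tx\|\,\|x-tz\|=\sqrt{(1+t^2)^2-4t^2\rho^2}$$

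is concave and at least $1-t^2$. Its tangent at $\rho=1$ gives $s\ell(\rho)\le\lambda_*+\beta_c(1-\rho)$. For this case, define $\Delta_k=\|z-x\|^2+|\delta|+\varepsilon$. Since $\beta>\beta_c$,

$$\lambda_{k+1}-t(r_{k+1}-r_k)=\beta\rho+\ell(\rho)(s-\delta)+O(\varepsilon)\le\Lambda-c\Delta_k+O(\varepsilon). \tag{19}$$

*Step 3: $\Delta_k$ controls the distance to $x_*$.* Since $\|z+tx\|=1+t-O(\Delta_k)$, we have $\langle z+tx,Sy\rangle\ge(1+t)s-O(\Delta_k)$. Subtracting $\langle z,Sy\rangle\le s+O(\varepsilon)$ leaves

$$\langle b_k,y\rangle=\langle x,Sy\rangle\ge s-O(\Delta_k).$$

With (11), this gives $\|x-Ty\|^2\lesssim\Delta_k$, $\|b_k\|=s+O(\Delta_k)$ and $\|b_k-sy\|^2\lesssim\Delta_k$. Also $\|y-x\|^2\lesssim\|z-x\|^2\le\Delta_k$. Hence

$$2s(s-r_k)=\|b_k-sx\|^2+s^2-\|b_k\|^2\lesssim\Delta_k,$$

and $\|y-x_*\|\le\|Ty-Tx_*\|+O(\sqrt{\Delta_k})$. By (13),

$$\|x_k-x_*\|^2+|s-r_k|\lesssim\Delta_k^{1/p}. \tag{20}$$

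*Step 4: the merit function.* For $k\ge1$ put

$$\Phi_k=-\Lambda\log m_k+t(s-r_k)+C\varepsilon,$$

with $C$ chosen so that the last two terms sum to at least $\varepsilon$. By Step 1, $\Phi_1\le C_1$ for a constant $C_1$. As long as $m_k\ge e^{-(C_1+1)/\Lambda}$, inequality (18) shows that $v_k\ne0$ and

$$-\Lambda\log\frac{m_{k+1}}{m_k}\le\Lambda\log\frac{\lambda_{k+1}}\Lambda+O(\varepsilon)\le\lambda_{k+1}-\Lambda+O(\varepsilon).$$

Together with (19), this gives $\Phi_{k+1}\le\Phi_k-c\Delta_k+O(\varepsilon)$. Because $N\varepsilon\to0$, the bound $\Phi_k\le C_1+1$, and with it the lower bound on $m_k$, persists for $k\le N+1$.

By (20), $\Phi_{k+1}\le\Phi_k+O(\varepsilon)\lesssim\Delta_k^{1/p}$. Lemma 4 now gives $\|x_k-x_*\|^2\lesssim\Phi_k\lesssim\eta_k^2$.

Finally, $\lambda_*x_*-Ax_*=Q(Sx_*)+O(\varepsilon)$ and $\langle Q(Sx_*),x_*\rangle=O(\varepsilon)$. So $\operatorname{res}(x_*)\lesssim\sqrt\varepsilon\le\eta_k$ by (5). The residual is Lipschitz by (6), and the theorem follows. □

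### 3.3 | Instability on the Pareto cone

Let $B=A+\beta I$, and let $H(x)=PBx/\|PBx\|$ be the iteration map. Part (a) below shows that $\beta_c$ marks a change in the dynamics. Part (b) shows that Theorem 1 cannot be strengthened to convergence at fixed $n$.

**Theorem 2.** *Let $K=\mathbb R^n_+$, let $A$ satisfy (2) with $\kappa=1$, and let $x_0\in K$ be a deterministic unit vector.*

*(a) Suppose $\tau<0$ and $0\le\beta<\beta_c$. There is $\delta>0$, independent of $n$, such that with probability tending to one, $H$ is differentiable at each of its fixed points and its derivative there has spectral radius greater than $1+\delta$.*

*(b) In the situation of (a), and also when $\tau=0$ and $\beta\ge0$ is arbitrary, the probability that Algorithm 1 produces a convergent infinite sequence tends to zero.*

We use three known facts about a matrix of order $j$ satisfying (2) with $n=j$ and $\kappa=1$. Let $\mathcal E$ be the filled ellipse bounded by the curve $e^{i\phi}+\tau e^{-i\phi}$.

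- **(F1)** Any fixed open set that meets the interior of $\mathcal E$ contains an eigenvalue with probability $1-O(j^{-2})$ [19, Theorem 2.1].
- **(F2)** For fixed $d>0$, all eigenvalues lie within distance $d$ of $\mathcal E$ with probability $1-O(j^{-2})$. Indeed, by [20, Theorem 2.10], the infimum of $\sigma_{\min}(A-zI)$ over $\operatorname{dist}(z,\mathcal E)\ge d$ exceeds a positive constant with probability tending to one. This infimum is $1$-Lipschitz in $A$, so Gaussian concentration gives the stated rate.
- **(F3)** For $\tau=0$, the rightmost eigenvalues are nonreal with probability tending to one [21, Theorem 1 and Equation (62)].

*Proof.* Almost surely, every principal submatrix $B_{II}$ is nonsingular with simple spectrum, and $B_{I^cI}y$ has no zero entry for any real eigenvector $y$ of $B_{II}$. A fixed point $x$ with support $I$ then satisfies

$$B_{II}x_I=\lambda x_I,\qquad\lambda>0,\qquad x_I>0,\qquad B_{I^cI}x_I<0. \tag{21}$$

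Near $x$ we have $H(y)=\Pi_IBy/\|\Pi_IBy\|$, where $\Pi_I$ is the coordinate projection. The nonzero eigenvalues of $DH(x)$ are therefore the ratios $\mu/\lambda$, where $\mu\ne\lambda$ runs over the spectrum of $B_{II}$.

Call a positive eigenvalue $\lambda$ of $B_{II}$ *$\delta$-dominant* if the spectral radius of $B_{II}$ is at most $(1+\delta)\lambda$. Let $e_j(\delta)$ be the expected number of such eigenvalues when $|I|=j$.

We average over signs, as in probabilistic analyses of pivoting methods [22]. Conjugation by a diagonal sign matrix preserves the law and the spectrum of $B_{II}$. At most two of the $2^j$ sign matrices make a given real eigenvector positive up to sign. Given $B_{II}$, the last condition in (21) has probability $2^{-(n-j)}$. So the expected number of fixed points with a $\delta$-dominant eigenvalue is at most

$$2\sum_{j=1}^n\binom nj2^{-n}e_j(\delta). \tag{22}$$

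Since $e_j(\delta)\le n$, the terms with $|j-n/2|>n^{2/3}$ contribute $o(1)$. For the other $j$, the block $A_{II}$ is $s+o(1)$ times a matrix to which (F1)–(F3) apply.

(a) With $\rho=\cos\phi$,

$$|\beta+s(e^{i\phi}+\tau e^{-i\phi})|^2=\beta^2+2\beta s(1+\tau)\rho+s^2\big((1-\tau)^2+4\tau\rho^2\big).$$

At $\rho=1$ this equals $\Lambda^2$ and has derivative $2s(1+\tau)(\beta-\beta_c)<0$. Hence, for some $\delta\in(0,1)$, the interior of $\beta+s\mathcal E$ contains points of modulus greater than $(1+3\delta)\Lambda$. By (F1) and (F2), with probability $1-O(n^{-2})$, the spectral radius of $B_{II}$ exceeds $(1+3\delta)\Lambda$ while its real eigenvalues are at most $(1+\delta)\Lambda$. Thus $e_j(\delta)=O(1/n)$, and (22) tends to zero.

(b) For $\tau=0$, there is at most one $0$-dominant eigenvalue, and it is a real rightmost eigenvalue. By (F3), the sum (22) with $\delta=0$ tends to zero. The same holds in the situation of (a). It remains to show that, almost surely, any limit $x$ of the iterates is a fixed point with a $0$-dominant eigenvalue.

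Let $I$ be the support of $x$ and let $\lambda=\lim\lambda_k$. Passing to the limit gives $B_{II}x_I=\lambda x_I$ and $B_{I^cI}x_I\le0$, and hence (21). From some index $k$ onward, the algorithm is therefore the ordinary power method for $B_{II}$. Its starting vector is proportional to

$$y=\Pi_IB\,\Pi_{I_{k-1}}B\cdots\Pi_{I_1}Bx_0,$$

where $I_l$ is the support of $x_l$. For a fixed sequence of supports, $y$ is a polynomial in the entries of $A$.

The characteristic polynomial of $B_{II}$ is irreducible over the field of rational functions in these entries, because the determinant of a generic matrix is irreducible. So, unless $y$ is identically zero, it is a cyclic vector over that field. Its Krylov determinant is then a nonzero polynomial, and is almost surely nonzero. There are only countably many finite sequences of supports. Hence, almost surely, $x_k$ has a nonzero component along every eigenvector of $B_{II}$. Convergence of the power method then forces $\lambda$ to be dominant. □

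## 4 | INVERSE POWER ITERATION METHOD

### 4.1 | ICPIM algorithm

**Algorithm 2** (ICPIM [7], applied to $A-\sigma I$). Starting from $x_0$, let $v_k$ solve

$$v\in K,\qquad(\sigma I-A)v-x_k\in K^*,\qquad\langle v,(\sigma I-A)v-x_k\rangle=0, \tag{23}$$

and set $\nu_{k+1}=1/\|v_k\|$ and $x_{k+1}=\nu_{k+1}v_k$.

*Remark 1.* The largest eigenvalue of $(A+A^T)/2$ tends to $\sqrt{2(1+\tau)}$, and this equals $\sigma_c$ when $\tau\le1/5$. In that range, the condition $\sigma>\sigma_c$ asks only that (23) be strongly monotone uniformly in $n$.

### 4.2 | Global convergence estimate for the ICPIM

**Theorem 3.** *Let $A$ satisfy (2), let $K$ have type $(\gamma,p)$, and fix a unit vector $x_0\in K$ and a shift $\sigma>\sigma_c$. With overwhelming probability, Algorithm 2 is well defined and*

$$\operatorname{res}(x_k)\le C\eta_k\qquad(1\le k\le n^{1/40}).$$

*Proof.* We first approximate the iterates by a query rule. By (6), the matrix $M=\sigma I-A$ satisfies $\|M\|\lesssim1$ and $\langle Mv,v\rangle\gtrsim\|v\|^2$. So (23) has a unique solution, which is Lipschitz in $x_k$. The relations $\langle Mv_k,x_k\rangle\ge1$ and $\langle Mv_k,v_k\rangle=\langle x_k,v_k\rangle$ give $1\lesssim\nu_{k+1}\lesssim1$. Hence the map $x_k\mapsto x_{k+1}$ has Lipschitz constant $O(1)$.

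For a small constant $\theta>0$, the map $v\mapsto P(v-\theta(Mv-x_k))$ is a contraction with factor $1-c$ and fixed point $v_k$. Replace each solve by $C(N+\log n)$ steps of this map. This reproduces all iterates with $k\le N+2$ to accuracy $\varepsilon$, and it uses $O(N^2)$ queries. Apply Lemma 2 to this rule.

Since the residual is Lipschitz, we may now let $x_k\in K\cap V$ denote the approximating unit vectors. There are $w_k\in K^*$ with $\|w_k\|\lesssim1$ such that, in the notation (14),

$$\sigma x_k-a_k-\tau b_k=\nu_kx_{k-1}+O(\varepsilon),\qquad\langle w_k,x_k\rangle=O(\varepsilon). \tag{24}$$

Take the inner product of (24) at index $k+1$ with $x_k$. Since $\langle w_{k+1},x_k\rangle\ge0$,

$$\nu_{k+1}\le\langle x_{k+1},\,\sigma x_k-b_k-\tau Sx_k\rangle+O(\varepsilon). \tag{25}$$

**Case 1: $\tau\le0$.** We have $Sx_k=a_k-w_k$ and $\tau\langle x_{k+1},w_k\rangle\le0$. So (25) gives $\nu_{k+1}\le\|\sigma x_k-b_k-\tau a_k\|+O(\varepsilon)$. Comparing with (24),

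$$\nu_k^2-\nu_{k+1}^2\ge(1-\tau^2)\big(\|a_k\|^2-\|b_k\|^2\big)-O(\varepsilon)\ge c\Delta_k-O(\varepsilon). \tag{26}$$

Note that $\sigma>\sqrt{2(1+\tau)}\ge\lambda_*$. By (24),

$$\nu_k^2-(\sigma-\lambda_*)^2=2(\sigma-\lambda_*)(1+\tau)(s-r_k)+\|a_k+\tau b_k-\lambda_*x_k\|^2+O(\varepsilon).$$

By Lemma 3, the merit function $\Phi_k=\nu_k^2-(\sigma-\lambda_*)^2+C\varepsilon$ therefore satisfies

$$|s-r_k|+\varepsilon\lesssim\Phi_k\lesssim\Delta_k^{1/p}.$$

By (26), we also have $\Phi_{k+1}\lesssim\Delta_k^{1/p}$ and $\Delta_k\lesssim\Phi_k$. Lemmas 3 and 4 give $\operatorname{res}(x_k)^2\lesssim\Phi_k\lesssim\eta_k^2$.

**Case 2: $\tau>0$.** We show that $r_k$ increases, up to $O(\varepsilon)$. Write $x=x_k$, $z=x_{k+1}$, $a=a_{k+1}$, $b=b_{k+1}$ and $\nu=\nu_{k+1}$. Set

$$h=\frac{1-\tau}\nu,\qquad\mu=\frac{\sigma-2\tau r_{k+1}}\nu,\qquad d=a+b-2r_{k+1}z,$$

$$\xi=x+ha-\mu z,\qquad\zeta=z+hb_k-\mu x.$$

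Since $\sigma>6\tau$, both $h$ and $\mu$ lie between positive constants. By (24), $\langle d,z\rangle=O(\varepsilon)$ and $\xi=-\tau d/\nu+O(\varepsilon)$. Expand $\|\xi\|^2$ and $\|\zeta\|^2$, and use $\langle x,a\rangle-\langle z,b_k\rangle=\langle w_{k+1},x\rangle\ge0$. This gives

$$2\mu h(r_{k+1}-r_k)\ge h^2\big(\|a\|^2-\|b_k\|^2\big)+\|\zeta\|^2-\|\xi\|^2-O(\varepsilon). \tag{27}$$

We must absorb the term $\|\xi\|^2$. Put $e=S^Ta-s^2z$. By (7), (8) and (12),

$$\|e\|^2\le\|a\|^2-s^2+O(\varepsilon). \tag{28}$$

The definition of $\xi$ gives $x=\mu z-ha+\xi$. Applying $S^T$ gives $b_k=\mu b-hs^2z-he+S^T\xi$. Substitute both expressions into $\zeta$. Up to a multiple of $z$, the result is

$$\mu hd-\mu\xi+hS^T\xi-h^2e=-\frac\mu\tau\,\xi+hS^T\xi-h^2e+O(\varepsilon).$$

Now project onto $z^\perp$, recall that $\langle\xi,z\rangle=O(\varepsilon)$, and use the Cauchy–Schwarz inequality:

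$$\Big(\frac\mu\tau-h\Big)\|\xi\|\le\|\zeta\|+h^2\|e\|+O(\varepsilon)\le\sqrt{1+2h^2}\,\Big(\|\zeta\|^2+\tfrac12h^2\|e\|^2\Big)^{1/2}+O(\varepsilon). \tag{29}$$

By (25), $\nu\le\sigma+1+\tau+O(\varepsilon)$. Also $\nu\mu\ge\sigma-2\tau-O(\varepsilon)$. Since $\sigma(1-\tau)>6\tau$,

$$\nu\Big(\frac\mu\tau-h-1-\sqrt2\,h\Big)\ge\frac{\sigma(1-\tau)}\tau-4-\sqrt2(1-\tau)-O(\varepsilon)>0.$$

Thus (29) implies $\|\xi\|^2\le\|\zeta\|^2+\frac12h^2\|e\|^2+O(\varepsilon)$. Inserting this and (28) into (27) yields

$$r_{k+1}-r_k\ge c\big(\|a_{k+1}\|^2-s^2\big)+c\big(s^2-\|b_k\|^2\big)-O(\varepsilon).$$

Let $\Phi_k=s-r_k+C\varepsilon$, with $C$ chosen so that $\Phi_k\ge\varepsilon$. Then $\Phi_{k+1}\le\Phi_k+O(\varepsilon)\lesssim\Delta_k^{1/p}$ by Lemma 3. Adding two consecutive steps gives

$$\Phi_{k+1}\le\Phi_{k-1}-c\Delta_k+O(\varepsilon).$$

The argument of Lemma 4, applied to even and odd indices separately, gives $\Phi_k\lesssim\eta_k^2$. Finally $\Delta_k\lesssim\Phi_{k-1}$, so Lemma 3 gives $\operatorname{res}(x_k)^2\lesssim\Phi_{k-1}+\Phi_k\lesssim\eta_k^2$. □

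## 5 | RELATION TO NUMERICAL RESULTS

We report no new computations, but the theorems bear on the choices made in [7]. For the nonsymmetric test there, both shifts are taken slightly above the norm of the symmetric part. Under (2) this norm tends to $\sqrt{2(1+\tau)}$. On a self-dual cone with $\tau<0$, it exceeds $\beta_c$ exactly when $(1+\tau)^3>4\tau^2$, that is, when $\tau$ is above approximately $-0.296$.

For more strongly skew Gaussian matrices on the Pareto cone, the same shift therefore gives the ICPIM the guarantee of Theorem 3 and puts the CPIM in the repelling regime of Theorem 2(a). Positive definiteness of $A+\beta I$ is not the right criterion for the CPIM shift.

The test matrix $A_2$ of [7] is deterministic, so our theorems do not apply to it. Its empirical correlation $\operatorname{tr}(A_2^2)/\operatorname{tr}(A_2A_2^T)$ is about $-0.98$, and the reported contrast between the two methods agrees with this picture.

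## 6 | APPLICATIONS

Consider the complementarity system [1]

$$u(t)\in K,\qquad\dot u-Au\in K^*,\qquad\langle u,\dot u-Au\rangle=0,\qquad u(0)=x_0. \tag{30}$$

It has a unique locally Lipschitz solution [23]. Every solution of (1) gives an exponential trajectory, but this says nothing about other initial states. For Gaussian matrices we can determine their growth rate as well.

**Theorem 4.** *Let $A$ satisfy (2), let $K$ have type $(\gamma,p)$, and fix a unit vector $x_0\in K$. With overwhelming probability,*

$$\Big|\frac{d}{dt}\log\|u(t)\|-\lambda_*\Big|\le C\eta_t^2\qquad(1\le t\le c\log n).$$

*Proof.* Put $x=u/\|u\|$ and $w=(\dot u-Au)/\|u\|$. Then $\frac d{dt}\log\|u\|=\langle x,Ax\rangle$, so $\|u(t)\|\ge e^{-6t}$. For almost every $t$, the function $\langle w(t),u(\cdot)\rangle$ attains its minimum, zero, at $t$. Hence $\langle w,\dot u\rangle=0$, which gives $\langle w,\dot x\rangle=0$ and $\|w\|\le\|A\|$.

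The implicit Euler method with step $h=n^{-1/4}$ approximates $u(t)$ with error $O(e^{Ct}\sqrt h)$ [24]. Each of its steps is computed to accuracy $1/n$ by $O(\log n)$ iterations of $v\mapsto P(u_j+hAv)$. Apply Lemma 2 to these queries. For $t\le c\log n$, the vector $x(t)$ is then within $\varepsilon$ of a unit vector in $K\cap V$. Let $a,b,r,\Delta$ be the quantities (14) for that vector and $w(t)$.

Let $\Pi$ be the projection onto $V$, and put $R(t)=\langle x,S\Pi x\rangle=r+O(\varepsilon)$. We have $\dot x=(a-rx)+\tau(b-rx)+O(\varepsilon)$. Since $\dot x$ is orthogonal to $x$ and $w$,

$$\dot R=\langle\dot x,\,a+b-2rx\rangle+O(\varepsilon)=\frac{1+\tau}2\|a+b-2rx\|^2+\frac{1-\tau}2\big(\|a\|^2-\|b\|^2\big)+O(\varepsilon).$$

By Lemma 3, the nonnegative function $\Phi=s-R+C\varepsilon$ satisfies $\dot\Phi\le-c\Phi^p+O(\varepsilon)$ almost everywhere. Hence $\Phi(t)\lesssim\eta_t^2$. Since $\langle x,Ax\rangle=(1+\tau)R+O(\varepsilon)$, the result follows. □

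## 7 | CONCLUSION

For Gaussian nonsymmetric matrices, inequality (4) supplies the merit functions that symmetry supplies in [7]. On cones of type $(\gamma,p)$, and for shifts above $\beta_c$ and $\sigma_c$, it yields dimension-free residual bounds for the CPIM and the ICPIM over $n^{1/40}$ steps. It also separates the two methods when the skew-symmetric part dominates.

Several questions remain open. We do not know whether the term $6\tau/(1-\tau)$ in $\sigma_c$ is needed, or whether the rates are optimal. Theorem 2 proves instability and nonconvergence below $\beta_c$, but gives no lower bound on the residual there. The case of non-Gaussian entries is also open.
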